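# Memoryless Innovative Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest learning agent keeps a mixed strategy, observes its payoff vector, and applies the same update in every round. Since Crawford's work of 1974, the standard rules of this kind have been known to fail at mixed equilibria. The algorithms that converge in all zero-sum games add an auxiliary state or a schedule that depends on the round. We show that neither is needed. A closed-form variant of Nash's map, with a quadratic response to excess payoffs, converges in the last iterate in every Lipschitz stable (monotone) game. It does so even when its input is replayed arbitrarily from the last $K$ rounds. With $M$ actions, the equilibrium gap after $t$ rounds is $O(\sqrt{K\log M/t})$. We also prove that the dependence on $K$ and $t$ is optimal, up to an absolute constant, among all regular memoryless rules, already in $2\times2$ zero-sum games.

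## 1 Introduction

A basic question in multi-agent reinforcement learning (MARL) is how much machinery independent agents need in order to reach an equilibrium. The minimal agent is *memoryless*: its next policy is a fixed function of its current policy and its current payoff vector. Gradient ascent and multiplicative weights have this form. So do the discrete-time models of evolutionary game theory (EGT), where the policy is the state of a population of myopic individuals and nothing else is carried from one period to the next.

Such rules have a poor record at mixed equilibria. Crawford [11, 12] showed that adjustment along payoff differences is unstable there, and Conlisk [10] proposed two ways around what he called the Crawford puzzle. Multiplicative weights moves away from interior equilibria of zero-sum games [3], and Nash's own map [18] cycles in matching pennies [5]. To our knowledge, the following question has remained open.

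> *Does some continuous, uncoupled, memoryless rule converge to equilibrium in every zero-sum game, and how fast can such a rule be?*

The known convergent algorithms lie outside this class. Optimistic gradient ascent stores a second vector. Its tight last-iterate rate is $t^{-1/2}$ [8, 15], and the known bounds are polynomial in the number of actions. The rate $1/t$ is available with a round counter and additional state, with logarithmic dependence on the number of actions in polymatrix games (see [7] and the references there). Anchored gradient methods [20] and negative step sizes [21] rely on a schedule. Von Neumann's numerical method [22] is a centralized procedure that uses the payoff matrix to choose its steps. For outdated payoffs, there are guarantees for averaged iterates [2], for extrapolation across a delay [14], for learning with an auxiliary reference policy [19], and for potential games [13].

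Our starting point is the work of Zhang, Stella and Barreiro-Gomez [24]. They turn innovative dynamics, such as the Brown–von Neumann–Nash (BNN) dynamics [6], into learning algorithms by feeding replayed rewards to a revision protocol, which they treat as a design parameter. Zhang and Stella [23] develop the BNN approach further. Innovative dynamics are natural candidates for our question, because in continuous time they converge in stable games without auxiliary state [17]. The analysis in [24] passes to the limit $\alpha K\to0$, where $\alpha$ is the learning rate and $K$ the buffer size. We keep both fixed, and use the freedom in the protocol to make its damping as strong as the errors caused by finite steps and old data.

*Contribution.* We introduce *memoryless innovative dynamics* (MID) and prove the following.

1. With a constant learning rate, MID converges from every initial condition in every Lipschitz stable game, at the rate $O(\sqrt{K\log M/t})$. The replay weights may be adversarial, unknown to the agent, and different for each agent. The case $K=1$ answers the existence question above. The same rule also converges in potential games.
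2. Every pair of regular memoryless rules has an asymptotic worst-case gap of at least $\frac1{500}\sqrt{K/t}$ in $2\times2$ zero-sum games. Regularity, defined in Section 4, means that the response to a small payoff difference follows a power law with a smooth coefficient.

Several ingredients are borrowed. Power-law variants of BNN and their continuous-time Lyapunov functions appear in [16, 17]. The use of $\ell_q$ potentials with $q\approx\log M$ comes from regret minimization [9], as does the lifting of a convex set to a cone [1]. Delays are handled by a standard Lyapunov–Krasovskii term. The discrete-time convergence theorem and the matching lower bound are our contribution.

Section 2 fixes the setting. Section 3 presents the algorithm and its guarantees, Section 4 evaluates it against all other regular rules, and Section 5 concludes.

### 1.1 Motivating Example

The following heuristic explains the design and is not used in the proofs. Consider matching pennies, and let agents switch to an action at a rate proportional to the $\beta$-th power of its excess payoff. At distance $r$ from the equilibrium, one revolution takes about $1/(\alpha r^{\beta-1})$ rounds.

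Two effects compete. Each step follows a tangent, so a revolution enlarges the radius by a fraction of order $\alpha r^{\beta-1}$. Data that are $K$ rounds old multiply this by about $K$. Meanwhile, the damping of innovative dynamics shrinks the radius by a fraction of order $r$.

For BNN we have $\beta=1$, and the overshoot wins near the equilibrium, however small $\alpha$ is. For $\beta=2$ the two effects have the same order, and the damping wins if $\alpha K$ is below a constant. The radius then decays like $(\alpha t)^{-1/2}$. Larger exponents are slower.

## 2 Preliminaries

### 2.1 Game Theory

There are $N$ players. Player $k$ chooses a policy $x^{[k]}$ in a compact convex set $X^{[k]}$ of finite dimension. At the profile $x$, it has the payoff vector $F^{[k]}(x)$. In a normal form game, $X^{[k]}$ is a simplex and $F^{[k]}(x)$ lists the expected payoffs of the actions. In a concave game, $F^{[k]}$ is the gradient of the player's utility in its own policy. We measure the distance from equilibrium by

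$$\mathrm{NashConv}(x)=\sum_k\max_{y\in X^{[k]}}\langle F^{[k]}(x),\,y-x^{[k]}\rangle .$$

This is the total gain from unilateral deviations in a normal form game, and an upper bound on that gain in a concave game. It vanishes exactly at Nash equilibria.

The game is *stable*, or *monotone*, if for all profiles $x,y$,

$$\sum_k\langle F^{[k]}(x)-F^{[k]}(y),\,x^{[k]}-y^{[k]}\rangle\le0. \tag{1}$$

Examples are zero-sum matrix and polymatrix games, convex–concave games, and stable population games.

Each player has a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a vector $e$, such that for some $\theta\ge1$:

**(G)** We have $\langle e,y\rangle=1$ and $\|y\|\le1$ for all policies $y$ of the player, $\|e\|_*\le2$, and $\frac12\|\cdot\|^2$ is $\frac1\theta$-strongly convex with respect to $\|\cdot\|$.

This can always be arranged.

- For a simplex with at most $M$ actions, let $q=\max\{3,\log_2M\}$, $\|\cdot\|_*=\|\cdot\|_q$ and $e=\mathbf 1$. Then (G) holds with $\theta=q-1$, because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $1<p\le2$ [4].
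- Any compact convex set can be translated and scaled into $\{(z,\frac12):\|z\|_2\le\frac12\}$. Then (G) holds with the Euclidean norm, $e=(0,2)$ and $\theta=1$.

The game is *$L$-Lipschitz* if $\|F^{[k]}(x)\|_*\le L$ and

$$\|F^{[k]}(x)-F^{[k]}(y)\|_*\le\sum_jL_{kj}\|x^{[j]}-y^{[j]}\|, \tag{2}$$

where the nonnegative matrix $(L_{kj})$ has all row and column sums at most $L$. A two-player game with payoffs in $[-1,1]$ is $4$-Lipschitz in the simplex geometry above.

### 2.2 Dynamics and Learning

We omit the player index when discussing a single player. A *memoryless rule* is a map $x_{t+1}=f(x_t,u_t)$, where $u_t$ is the player's own payoff vector in round $t$. The map does not depend on $t$, and it receives no other information about the game or the opponents.

The *excess payoff* of the policy $x$ against $u$ is $\rho=u-\langle u,x\rangle e$. On the simplex, the BNN dynamics and Nash's map with learning rate $\alpha$ are

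$$\dot x_i=[\rho_i]_+-x_i\sum_j[\rho_j]_+,\qquad x_i\leftarrow\frac{x_i+\alpha[\rho_i]_+}{1+\alpha\sum_j[\rho_j]_+}.$$

## 3 Memoryless Innovative Dynamics

### 3.1 Experience Replay

We allow the rule to receive a *replayed* payoff vector $\bar u_t$ in place of $u_t$. The replay has *size $K$ and error $\varepsilon$* if, for every player and every $t\ge0$,

$$\|\bar u_t\|_*\le L,\qquad\|\bar u_t-u_t\|_*\le\varepsilon+\sum_{s=\max\{0,\,t-K+1\}}^{t-1}\|u_{s+1}-u_s\|_* . \tag{3}$$

Any convex combination of the last $K$ payoff vectors satisfies (3) with $\varepsilon=0$. This includes buffer averages and arbitrary delays shorter than $K$. The term $\varepsilon$ accounts for sampling error. When $K=1$ and $\varepsilon=0$, the agent uses only its current payoff vector.

### 3.2 The Quadratic Revision Protocol

Let $\mathcal K=\{\lambda y:\lambda\ge0,\ y\in X\}$ be the cone over the player's policy set $X$. Define

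$$R(\rho)=\max\{\langle\rho,w\rangle:w\in\mathcal K,\ \|w\|\le1\},\qquad S(\rho)=\tfrac13R(\rho)^3 .$$

The function $R$ is nonnegative, convex and $1$-Lipschitz for $\|\cdot\|_*$. If $\rho=u-\langle u,x\rangle e$, then (G) gives

$$\max_{y\in X}\langle u,y-x\rangle=\max_{y\in X}\langle\rho,y\rangle\le R(\rho). \tag{4}$$

---

**Algorithm 1: Memoryless Innovative Dynamics**

**Input:** initial policy $x_0\in X$, learning rate $\alpha>0$.

For $t=0,1,2,\dots$:

1. Play $x_t$ and receive $\bar u_t$.
2. Set $\bar\rho_t=\bar u_t-\langle\bar u_t,x_t\rangle e$, then $w_t=\nabla S(\bar\rho_t)$ and $\lambda_t=\langle e,w_t\rangle$.
3. Set $x_{t+1}=(x_t+\alpha w_t)/(1+\alpha\lambda_t)$.

---

On the simplex, $R(\rho)=\|[\rho]_+\|_q$ and $w_i=R(\rho)^{3-q}[\rho_i]_+^{q-1}$, with $w=0$ if $R(\rho)=0$. For $M\le8$ this is $w_i=[\rho_i]_+^2$, so MID is Nash's map with the gains squared. In the notation of [24], its protocol factor is $\eta_{ji}=w_i/(1+\alpha\lambda)$.

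**Lemma 1.** *The function $S$ is convex and continuously differentiable. Let $w=\nabla S(\rho)$, $\lambda=\langle e,w\rangle$ and $R=R(\rho)$. Then $w\in\lambda X$ and*

$$\|w\|=R^2,\qquad R^2\le\lambda\le2R^2,\qquad\langle\rho,w\rangle=R^3 .$$

*Moreover, if $\|\rho'-\rho\|_*\le d$, then $\|\nabla S(\rho')-w\|\le(2\theta R+d)\,d$.*

*Proof.* Optimizing along each ray of $\mathcal K$ gives

$$\tfrac12R(\rho)^2=\max_{g\in\mathcal K}\big(\langle\rho,g\rangle-\tfrac12\|g\|^2\big),$$

and shows that the maximizer $g(\rho)$ satisfies $\|g\|=R$ and $\langle\rho,g\rangle=R^2$. Thus $\frac12R^2$ is the conjugate of a closed $\frac1\theta$-strongly convex function. It is therefore differentiable, with $\theta$-Lipschitz gradient $g$. It follows that $S$ is convex and $C^1$, with $\nabla S=Rg\in\mathcal K$.

Hence $w=\lambda y$ for some $y\in X$, and (G) gives $\|w\|\le\lambda\le2\|w\|$. Finally,

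$$\|\nabla S(\rho')-w\|\le R\,\|g(\rho')-g(\rho)\|+|R(\rho')-R|\,R(\rho')\le\theta Rd+d(R+d),$$

and $\theta\ge1$. ∎

In particular $x_{t+1}\in X$, and the update is Lipschitz on bounded sets of payoffs. Write $\Delta x_t=x_{t+1}-x_t$, and similarly for other sequences, and let $\bar R_t=R(\bar\rho_t)$. Then

$$\Delta x_t=\alpha(w_t-\lambda_tx_{t+1})=\frac{\alpha(w_t-\lambda_tx_t)}{1+\alpha\lambda_t},\qquad\langle\bar u_t,\Delta x_t\rangle=\frac{\alpha\bar R_t^3}{1+\alpha\lambda_t}. \tag{5}$$

So the agent stays put when its policy is a best reply to $\bar u_t$, and otherwise moves to a strictly better reply.

### 3.3 MID in Stable Games

**Theorem 1.** *Consider an $L$-Lipschitz stable game in which all players use MID, with replay of size $K$ and error $\varepsilon$, and with*

$$\alpha\le\frac1{8000\,\theta KL^2}.$$

*Then, for every initial profile and every $t\ge1$,*

$$\frac1N\,\mathrm{NashConv}(x_t)\le\frac2{\sqrt{\alpha t}}+70\sqrt{\theta L\varepsilon}.$$

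*In particular, if $\varepsilon=0$, the policies converge to the set of Nash equilibria, and the largest admissible $\alpha$ gives $\mathrm{NashConv}(x_t)\le180\,NL\sqrt{\theta K/t}$.*

*Proof.* Dividing the payoffs by $L$ and multiplying $\alpha$ by $L^2$ leaves the trajectory unchanged, so assume $L=1$. Put

$$\eta=\frac1{8000\,\theta}\ge\alpha K,\qquad\delta=\sqrt{\frac{\varepsilon}{3\eta}}\le52\sqrt{\theta\varepsilon}.$$

Each player contributes at most $2$ to NashConv, so we may assume $\delta\le3$. Let $\rho_t=u_t-\langle u_t,x_t\rangle e$ be the true excess payoff, and let $\operatorname{avg}$ denote the average over players.

*Step 1: sizes of the increments.* For player $k$, define $b_t\ge0$ and $B_t\ge0$ by

$$b_t^2=\max\Big\{(\bar R^{[k]}_t)^2,\ \sum_jL_{kj}(\bar R^{[j]}_t)^2\Big\},\qquad B_t^2=\max\Big\{\delta^2,\ \frac1K\sum_{s=t-K+1}^tb_s^2\Big\},$$

with $b_s=\bar R_s=0$ for $s<0$. Since $\bar R_t\le\|\bar\rho_t\|_*\le3$, we have $b_t,B_t\le3$. We also have the identity

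$$\Delta\rho_t=\Delta u_t-\langle\Delta u_t,x_{t+1}\rangle e-\langle u_t,\Delta x_t\rangle e .$$

Together with (5), Lemma 1 and (2), it gives

$$\|\Delta x_t\|\le3\alpha\bar R_t^2\le3\alpha b_t^2,\qquad\|\Delta u_t\|_*\le3\alpha b_t^2,\qquad\|\Delta\rho_t\|_*\le15\alpha b_t^2. \tag{6}$$

Next, $\varepsilon\le3\eta B_t^2$ and $\|\rho_t-\bar\rho_t\|_*\le3\|u_t-\bar u_t\|_*$. By (3) and (6),

$$\|u_t-\bar u_t\|_*\le6\eta B_t^2, \tag{7}$$

$$\|\rho_t-\bar\rho_t\|_*+\|\Delta\rho_t\|_*\le3\varepsilon+15\alpha\sum_{s=t-K+1}^tb_s^2\le24\eta B_t^2\le\frac{B_t}{100}. \tag{8}$$

*Step 2: the potential of one player.* By convexity,

$$S(\rho_{t+1})-S(\rho_t)\le\langle\Delta\rho_t,w_t\rangle+\langle\Delta\rho_t,\nabla S(\rho_{t+1})-w_t\rangle. \tag{9}$$

By (5), the first term on the right equals

$$\langle u_{t+1},w_t-\lambda_tx_{t+1}\rangle-\langle u_t,w_t-\lambda_tx_t\rangle=\frac1\alpha\langle\Delta u_t,\Delta x_t\rangle-\lambda_t\langle u_t,\Delta x_t\rangle .$$

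The last expression contains the damping. Since $\lambda\mapsto\lambda/(1+\alpha\lambda)$ is increasing and $\lambda_t\ge\bar R_t^2$, (5) gives

$$\lambda_t\langle\bar u_t,\Delta x_t\rangle\ge\frac{\alpha\bar R_t^5}{1+9\alpha}\ge0.99\,\alpha\bar R_t^5 .$$

Let $m=\max\{b_t,B_t\}\le3$. By (6) and (7), replacing $\bar u_t$ by $u_t$ on the left changes it by at most

$$2b_t^2\cdot3\alpha b_t^2\cdot6\eta B_t^2\le108\,\alpha\eta m^5 .$$

By Lemma 1, (6) and (8), the second term on the right of (9) is at most

$$15\alpha b_t^2\cdot\Big(2\theta b_t+\frac{B_t}{100}\Big)\cdot24\eta B_t^2\le724\,\theta\alpha\eta m^5 .$$

Both errors have degree five, as does the damping. Since $832\,\theta\eta\le\frac19$, we obtain

$$S(\rho_{t+1})-S(\rho_t)\le\frac1\alpha\langle\Delta u_t,\Delta x_t\rangle-0.99\,\alpha\bar R_t^5+\frac\alpha9\big(b_t^5+B_t^5\big). \tag{10}$$

*Step 3: a Lyapunov function.* Put

$$Z_t=\operatorname{avg}\bar R_t^5,\qquad Y_t=\frac1K\sum_{s=t-K+1}^tZ_s .$$

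Jensen's inequality and the bounds on the row and column sums of $(L_{kj})$ give

$$\operatorname{avg}b_t^5\le2Z_t,\qquad\operatorname{avg}B_t^5\le2Y_t+\delta^5. \tag{11}$$

Average (10) over the players. The first term on the right becomes nonpositive by (1), so

$$\operatorname{avg}S(\rho_{t+1})-\operatorname{avg}S(\rho_t)\le-\tfrac34\alpha Z_t+\tfrac14\alpha Y_t+\tfrac14\alpha\delta^5 .$$

Define

$$U_t=\alpha\sum_{j=1}^{K-1}\frac{K-j}KZ_{t-j},\qquad W_t=2\operatorname{avg}S(\rho_t)+U_t,\qquad\gamma_t=(Z_t+Y_t+\delta^5)^{1/5}.$$

Since $\Delta U_t=\alpha(Z_t-Y_t)$,

$$\Delta W_t\le-\tfrac\alpha2\gamma_t^5+\alpha\delta^5. \tag{12}$$

By (8), $R(\rho_t)\le\bar R_t+B_t/100$. Minkowski's inequality and (11) then give $(\operatorname{avg}R(\rho_t)^5)^{1/5}\le1.02\,\gamma_t$. Also $U_t\le\eta Y_t\le9\eta\gamma_t^3$, because $Y_t\le3^5$. Therefore

$$W_t\le\big(\tfrac23\cdot1.02^3+9\eta\big)\gamma_t^3\le\gamma_t^3\le64. \tag{13}$$

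*Step 4: solving the recursion.* Let $W_*=2^{3/5}\delta^3\le64$. By (12) and (13),

$$W_{t+1}\le W_t-\tfrac\alpha2\big(W_t^{5/3}-W_*^{5/3}\big).$$

The right side is increasing in $W_t$ on $[0,64]$, so $W_t\le W_*$ implies $W_{t+1}\le W_*$. If $W_t\ge W_*$, then $W_t^{5/3}-W_*^{5/3}\ge(W_t-W_*)^{5/3}$. Hence $a_t=[W_t-W_*]_+$ satisfies

$$a_{t+1}\le a_t-\tfrac\alpha2a_t^{5/3}.$$

As long as $a_{t+1}>0$, convexity of $a\mapsto a^{-2/3}$ gives $a_{t+1}^{-2/3}\ge a_t^{-2/3}+\alpha/3$. Thus $a_t^{1/3}\le\sqrt{3/(\alpha t)}$. Finally, by (4),

$$\frac1N\mathrm{NashConv}(x_t)\le\operatorname{avg}R(\rho_t)\le\big(\tfrac32W_t\big)^{1/3}\le\big(\tfrac32\big)^{1/3}\Big(\sqrt{\frac3{\alpha t}}+2^{1/5}\delta\Big),$$

which is at most the stated bound. When $\varepsilon=0$, convergence to the set of equilibria follows from compactness and the continuity of NashConv. ∎

The theorem holds path by path, so it also covers the use of a buffer to average out noise, as in [24]. Consider a zero-sum matrix game with payoffs in $[-1,1]$, in which each agent sees its payoff vector against the opponent's sampled action. Let the agents fill their buffers under the initial policies, and then replay the average of the last $K$ observations. By the Azuma–Hoeffding inequality and a union bound, with probability $1-p$ condition (3) holds up to time $T$ with $\varepsilon=O(\sqrt{\log(MT/p)/K})$. Thus $\alpha K$ need only be bounded, and need not vanish.

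### 3.4 MID in Potential Games

A game is a *potential game* if $F^{[k]}=\nabla_{x^{[k]}}V$ for all $k$ and some $C^1$ function $V$. The agents need not know which of the two classes they face.

**Theorem 2.** *Consider an $L$-Lipschitz potential game in which all players use MID, with replay of size $K$ and error $0$, and with $\alpha$ as in Theorem 1. Then $\mathrm{NashConv}(x_t)\to0$.*

*Proof.* Normalize $L=1$. Step 1 of the previous proof does not use stability, and we apply it with $\delta=0$. On the segment from $x_t$ to $x_{t+1}$, each player's payoff vector is within $3\eta B_t^2$ of $\bar u_t$. By (5) and (6),

$$V(x_{t+1})-V(x_t)\ge\sum_k\Big(\frac{\alpha\bar R_t^3}{1+18\alpha}-9\alpha\eta\,b_t^2B_t^2\Big).$$

We have $b_t^2B_t^2\le3(b_t^3+B_t^3)$. Jensen's inequality gives $\sum_{t<T}B_t^3\le\sum_{t<T}b_t^3$ and $\sum_kb_t^3\le2\sum_k\bar R_t^3$. Hence

$$V(x_T)-V(x_0)\ge\frac\alpha2\sum_{t<T}\sum_k\bar R_t^3 .$$

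Since $V$ is bounded, $\bar R_t\to0$ for every player, and so $B_t\to0$. The claim follows from (8) and (4). ∎

## 4 Evaluation

We evaluate MID analytically, by comparing it with every other regular memoryless rule on $2\times2$ zero-sum games.

### 4.1 Regular Rules

With two actions, a policy is the probability $x\in[0,1]$ of the first action. For a payoff vector $u\in[-1,1]^2$, write $s=u_1-u_2$. We impose a regularity condition, since an arbitrary map could hide additional state in the digits of $x$.

**Definition.** A continuous rule $f:[0,1]\times[-1,1]^2\to[0,1]$ is *regular* if there are real exponents $\beta_+,\beta_-\ge1$ such that, on a neighborhood of $(0,1)\times\{(0,0)\}$,

$$f(x,u)-x=\pm|s|^{\beta_\pm}c_\pm(x,u)\qquad\text{whenever }\pm s\ge0 .$$

Here $c_\pm$ is positive and $C^1$ on the part of the neighborhood where $\pm s\ge0$.

Projected gradient ascent, multiplicative weights, Nash's map, and the Euler schemes for the replicator, BNN and Smith dynamics are regular, with exponents $1$. MID is regular with exponents $2$: it has $c_+(x,0)=\alpha(1-x)^3$ and $c_-(x,0)=\alpha x^3$.

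Fix a rule for each player. Let $G_K(t)$ be the supremum of NashConv in round $t$ over all $2\times2$ zero-sum games with payoffs in $[-1,1]$, all initial policies, and all ways of replaying one of the last $K$ payoff vectors. For MID, Theorem 1 with $N=\theta=2$ and $L=4$ gives $G_K(t)\le2024\sqrt{K/t}$.

### 4.2 Comparison of MID with All Regular Rules

The two rules below may differ from each other and may be tuned to $K$.

**Theorem 3.** *For every $K\ge1$ and every pair of regular rules,*

$$\liminf_{t\to\infty,\ K\mid t}\ \sqrt{t/K}\;G_K(t)\ge\frac1{500}.$$

*Proof. Step 1: reductions.* Suppose that both players receive the payoff vector of round $K\lfloor t/K\rfloor$. Each block of $K$ rounds then applies the $K$-fold iterate of $f(\cdot,u)$. This iterate is regular with the same exponents: its coefficient is the sum of $c_\pm$ over the $K$ successive policies, and these are $C^1$ functions of $(x,u)$ on each side because $\beta_\pm\ge1$. It therefore suffices to treat $K=1$. Write $G=G_1$.

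Suppose some exponent exceeds $2$, say the exponent $\beta_+$ of the row player. Let its payoff vector be $(s,0)$ whatever the opponent does, with $s>0$ small, and start at $x=\frac12$. While $x\le\frac34$, each step is at most $Cs^{\beta_+}$, for a constant $C$. For large $t$, the choice $s=(4Ct)^{-1/\beta_+}$ gives $G(t)\ge s/4$, and so $\sqrt t\,G(t)\to\infty$. The other three exponents are treated in the same way. We may thus assume that all four lie in $[1,2]$.

The function $G$ is nonincreasing, since the profile after one round is itself an admissible initial profile. We may therefore also assume $G(t)\to0$.

*Step 2: choice of the game.* For $x^*\in[\frac14,\frac34]$, let $\kappa_\pm=\partial_x\log c_\pm(x^*,0)$ for the row player. Define its *quadratic coefficient* in the direction $\pm$ to be $c_\pm(x^*,0)$ if $\beta_\pm=2$, and $\infty$ if $\beta_\pm<2$. Let $\overline C_1$ and $\underline C_1$ be the larger and the smaller of these two coefficients. We choose $x^*$ and a positive number $\Lambda_1>\kappa_--\kappa_+$ as follows.

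If one of the row exponents is below $2$, take $x^*=\frac12$ and any such $\Lambda_1$. Otherwise, let $\omega(x)=\log\big(c_-(x,0)/c_+(x,0)\big)$. Then

$$\int_{1/4}^{3/4}\omega'(x)\,\exp(-|\omega(x)|/6)\,dx\le\int_{\mathbb R}\exp(-|z|/6)\,dz=12 .$$

Hence some $x^*\in[\frac14,\frac34]$ satisfies $\kappa_--\kappa_+=\omega'(x^*)\le24\exp(|\omega(x^*)|/6)$. We take this point and set

$$\Lambda_1=25\,(\overline C_1/\underline C_1)^{1/6}. \tag{14}$$

Define $y^*$, the slopes $\nu_\pm$, and $\overline C_2,\underline C_2,\Lambda_2$ for the column player in the same way.

Consider the zero-sum game in which the row player earns $\xi\zeta$, where $\xi=x-x^*$ and $\zeta=y-y^*$. Its entries lie in $[-1,1]$. The payoff vectors are $((1-x^*)\zeta,\,-x^*\zeta)$ and $(-(1-y^*)\xi,\,y^*\xi)$, with differences $\zeta$ and $-\xi$. Moreover,

$$\mathrm{NashConv}\ge\tfrac14(|\xi|+|\zeta|). \tag{15}$$

From now on, $o(1)$ refers to $(\xi,\zeta)\to0$.

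Let $\varphi(\zeta)$ be the row player's step from $x^*$, and let $-\psi(\xi)$ be the column player's step from $y^*$. Near $0$, both $\varphi$ and $\psi$ are increasing and vanish at $0$. On each side of $0$, each of them is asymptotic to a power with exponent in $[1,2]$, and its derivative is asymptotic to the derivative of that power. By the mean value theorem, the steps from $(\xi,\zeta)$ are

$$\Delta\xi=\varphi(\zeta)\big(1+(\kappa_\sigma+o(1))\xi\big),\qquad\Delta\zeta=-\psi(\xi)\big(1+(\nu_\tau+o(1))\zeta\big), \tag{16}$$

where $\sigma$ is the sign of $\zeta$ and $\tau$ is the sign of $-\xi$. Thus $\sigma$ and $\tau$ are the directions of the two steps. If a step is zero, either sign may be used.

*Step 3: an energy inequality.* Write $\varphi=\varphi(\zeta)$ and $\psi=\psi(\xi)$, and put

$$E=\int_0^\xi\psi(z)\,dz+\int_0^\zeta\varphi(z)\,dz,\qquad P=\int_0^\xi z\psi(z)\,dz,\qquad Q=\int_0^\zeta z\varphi(z)\,dz .$$

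Then $\Delta E=\psi\Delta\xi+\varphi\Delta\zeta+D$, where the *overshoot* is $D=D_1+D_2$ with

$$D_1=\int_\xi^{\xi+\Delta\xi}(\psi(z)-\psi(\xi))\,dz\ge0,\qquad D_2=\int_\zeta^{\zeta+\Delta\zeta}(\varphi(z)-\varphi(\zeta))\,dz\ge0 .$$

Choose $\kappa'_+<\kappa_+$ and $\kappa'_->\kappa_-$ with $\kappa'_--\kappa'_+=\Lambda_1$, and choose $\nu'_\pm$ likewise with $\Lambda_2$. Since $\xi\psi\ge0$ and $\Delta\xi$ has sign $\sigma$, (16) gives, near the origin,

$$\psi\Delta\xi=\varphi\psi+(\kappa_\sigma+o(1))\,\xi\psi\Delta\xi\ge\varphi\psi+\kappa'_\sigma\,\xi\psi\Delta\xi .$$

Similarly, $\varphi\Delta\zeta\ge-\varphi\psi+\nu'_\tau\,\zeta\varphi\Delta\zeta$.

For small $z\ne0$ we have $|(z\psi(z))'|\le3|z|\psi'(z)$. Integrating twice yields $\Delta P=\xi\psi\Delta\xi+o(1)D_1$. In the same way, $\Delta Q=\zeta\varphi\Delta\zeta+o(1)D_2$.

Fix signs $\sigma_0,\tau_0$, to be chosen below, and let

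$$H=E-\kappa'_{\sigma_0}P-\nu'_{\tau_0}Q=(1+o(1))E .$$

The preceding estimates give

$$\Delta H\ge(1-o(1))D-\Lambda_1\,\xi\psi|\Delta\xi|\,\mathbf 1_{\sigma\ne\sigma_0}-\Lambda_2\,\zeta\varphi|\Delta\zeta|\,\mathbf 1_{\tau\ne\tau_0}. \tag{17}$$

We call the two subtracted terms the *damping* of the row and of the column player. Both vanish when $\xi\zeta=0$. By choosing $\sigma_0$ and $\tau_0$, we can confine each damping to either direction of that player's motion.

We also need a lower bound on $D$ when $\xi\zeta\ne0$. We have $\beta2^{1-\beta}\ge1$ for $\beta\in[1,2]$, so $\psi'(z)\ge(1-o(1))\psi/\xi$ for $|z-\xi|\le|\xi|/2$. As $\psi$ is increasing,

$$D_1\ge(1-o(1))\frac\psi\xi\int_0^{|\Delta\xi|}\min\Big\{z,\frac{|\xi|}2\Big\}dz\ge(1-o(1))\frac{|\varphi\psi|}2\min\Big\{\frac12,\frac{|\varphi|}{|\xi|}\Big\}.$$

The same bound holds for $D_2$, with $|\psi|/|\zeta|$ in place of $|\varphi|/|\xi|$. The larger of these two ratios is at least their geometric mean with weights $\frac13$ and $\frac23$. Therefore

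$$D\ge(1-o(1))\frac{|\varphi\psi|}2\min\Big\{\frac12,\ \Big(\frac{|\varphi|}{\zeta^2}\Big)^{1/3}\Big(\frac{|\psi|}{\xi^2}\Big)^{2/3}|\xi|\Big\}. \tag{18}$$

*Step 4: each damping is either absorbed or slow.* Where it is present, the row damping equals $(1+o(1))\Lambda_1|\xi||\varphi\psi|$. There are two cases.

(a) Suppose $6\Lambda_1<\overline C_1^{1/3}\underline C_2^{2/3}$. Confine the row damping to the direction with coefficient $\overline C_1$. By (18), it is then at most $D/3$ near the origin.

(b) Suppose $6\Lambda_1\ge\overline C_1^{1/3}\underline C_2^{2/3}$. Then $\overline C_1$ and $\underline C_2$ are finite, and (14) applies. Substituting $\overline C_1^{1/3}=(\Lambda_1/25)^2\,\underline C_1^{1/3}$ gives

$$\Lambda_1\underline C_1^{1/3}\underline C_2^{2/3}\le3750 .$$

Confine the row damping to the direction with coefficient $\underline C_1$. There we have

$$\xi\psi\le(3+o(1))E,\qquad|\Delta\xi|=(1+o(1))\,\underline C_1\zeta^2\le(1+o(1))\,\underline C_1^{1/3}(3E)^{2/3}.$$

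With $\mu=\min\{\underline C_1,\underline C_2\}$, the row damping is thus at most $(3750+o(1))\,\mu^{-2/3}(3H)^{5/3}$.

The same alternative holds for the column player, with the roles exchanged.

*Step 5: conclusion.* Let $\mathcal U$ be a small neighborhood of the origin on which the estimates hold. By (15) and $G(t)\to0$, there is a $t_0$ such that all orbits lie in $\mathcal U$ from round $t_0$ on. The update map $T$ is continuous and fixes the origin. Hence some small circle $\Gamma$ around the origin has $T^t(\Gamma)\subset\mathcal U$ for all $t\ge0$.

For $z\in\mathcal U\setminus\{0\}$, the segment from $z$ to $T(z)$ avoids the origin. Indeed, by (16), $|\xi|$ increases along it if $\xi\zeta>0$, and $|\zeta|$ increases if $\xi\zeta<0$. If $\xi\zeta=0$, the nonzero coordinate is unchanged. Consequently every loop $T^t(\Gamma)$ winds once around the origin, and so meets each of the four open half-axes.

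If both players are in case (a), then (17) gives $\Delta H\ge0$ on $\mathcal U$. This contradicts the convergence to the origin of the orbits that start on $\Gamma$.

So at least one player is in case (b), and $\mu<\infty$. Put $r=(3H/\mu)^{1/3}$. By (17) and Step 4,

$$\Delta(r^3)\ge-(22500+o(1))\,r^5 .$$

Hence $\Delta(r^{-2})\le15000+o(1)\le125^2$, if $\mathcal U$ is small enough. On all of $T^t(\Gamma)$ we therefore have

$$r^{-2}\le\max_\Gamma r^{-2}+125^2\,t .$$

Take a point of $T^t(\Gamma)$ on the half-axis where $|\varphi|/\zeta^2$ or $|\psi|/\xi^2$ tends to $\mu$. On that half-axis, $|\xi|+|\zeta|=(1+o(1))\,r$. By (15),

$$\liminf_{t\to\infty}\sqrt t\,G(t)\ge\frac1{4\cdot125}=\frac1{500}.\qquad∎$$

If all four exponents are below $2$, both players are in case (a). Then $H$ never decreases near the equilibrium, which is therefore not asymptotically stable. This covers each of the classical rules listed in Section 4.1, at every constant learning rate. If an exponent exceeds $2$, Step 1 shows that the worst-case rate is polynomially slower than $t^{-1/2}$. Among rules with a single exponent, the quadratic response is thus the only one that can attain the optimal rate.

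## 5 Conclusion

We have shown that agents who keep only their current policy, and who always move to a better reply, can reach mixed equilibria in discrete time. The quadratic innovative protocol converges in all Lipschitz stable games and potential games, and it tolerates arbitrary replay from a buffer of fixed size. In stable games its rate is $\sqrt{K/t}$, which is optimal among regular memoryless rules. The lower bound does not apply to agents with a round counter or auxiliary state, who can be faster. We have not tried to optimize the constants.

Three questions remain: i) whether the lower bound extends from regular rules to all continuous ones, ii) whether the factor $\sqrt{\log M}$ is necessary, and iii) whether MID converges to a single point when the equilibrium is not unique.
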